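# Optimal High-Dimensional Tuning of Arbitrary Shape in Isotropic Populations with Energy Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning functions that minimize decoding error are usually sought within a family of one fixed shape. We remove this restriction for continuous, rotation-invariant populations of Poisson neurons that encode a stimulus drawn uniformly from a sphere. The peak rate of each neuron is bounded and the total rate is prescribed. We treat two high-dimensional regimes. When the expected spike count and the tuning width per dimension are fixed, a single flat-topped receptive field is asymptotically optimal among all tuning functions if and only if the count does not exceed an explicit threshold. Above the threshold, neurons with many fields do strictly better. When the count grows in proportion to the dimension, we compute the Minimum Mean Square Error (MMSE) for arbitrary tuning, given a vanishingly weak symmetry-breaking cue, and show that it obeys a sum rule over decoding times. In the further limit of sparse activity, this rule and one monotonicity condition characterize all attainable curves of error against time. Each such curve can be approached with finitely many cell types.

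## 1 Introduction

A theory of optimal encoding should predict the shape of tuning functions as well as their width. It should also explain how that shape depends on the time available for decoding. Fisher information cannot settle these questions, since it ignores the large errors caused by ambiguous responses (Bethge et al., 2002). The MMSE accounts for such errors, but it is rarely available in closed form.

Harel and Meir (2019), building on Yaeli and Meir (2010), computed the MMSE of uniform populations with multivariate Gaussian tuning. They optimized it under one constraint on the rate of each neuron and another on the rate of the population. They proposed wider classes of multivariate tuning functions, and the encoding of angles, as directions for further work. Their results leave open whether a bell-shaped function is the right shape, and how much another shape could gain.

Earlier studies of shape mostly concern scalar stimuli or compare particular families. Bethge et al. (2003) found a transition from binary to graded tuning for a single neuron. Periodic codes can be far more precise than single-peaked ones (Sreenivasan and Fiete, 2011; Mathis et al., 2012), but they need longer to resolve their ambiguities (Lenninger et al., 2023). These works suggest a trade-off between speed and accuracy without determining its boundary over all tuning functions.

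The closest mathematical work is in information theory. Spikes resemble multiple descriptions of a source (Ozarow, 1980). For many Gaussian descriptions, the layered scheme of Puri et al. (2005) is optimal within a constant gap in rate (Tian et al., 2009). For a Gaussian channel of unknown quality, upper and lower bounds are known on the energy needed for a prescribed error curve (Baniasadi and Tuncel, 2019; Lev and Khina, 2021). Exact high-dimensional error formulas were proved for generalized linear models by Barbier et al. (2019), and conjectured more broadly by Reeves (2017).

Here we keep the two energy constraints and require the population to share the symmetry of the prior, which is uniform on a sphere. We impose nothing else on the tuning functions. The symmetry is what makes exact answers possible.

**Main results**, all for continuous rotation-invariant populations:

*(i)* In every dimension $m\ge2$, and up to an explicit spike count, the error formula of Gaussian tuning, at a width set by the constraints, is a lower bound for all tuning shapes (Theorem 2a).

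*(ii)* As $m\to\infty$ with spike count and width per dimension fixed, single-field tuning is optimal exactly up to that count (Theorem 2b).

*(iii)* As $m\to\infty$ with spike count proportional to $m$, the error of arbitrary tuning, given a vanishing cue, solves a scalar minimization problem and obeys a sum rule (Theorem 1).

*(iv)* In the same regime, with activity allowed to be arbitrarily sparse, one integral decides whether any given curve of error against time is attainable (Theorem 3).

## 2 Setting and notation

### 2.1 Optimal encoding and decoding

The stimulus $X$ has the uniform law $\sigma$ on $\mathbb S=\{x\in\mathbb R^m:\|x\|^2=m\}$. For $m=2$ it is an angle. For large $m$ it is the counterpart of a white Gaussian stimulus.

Neurons are labelled by points $\theta$ of a probability space $(\Theta,\nu)$ and have jointly measurable tuning functions $\lambda(x;\theta)\ge0$. Like Harel and Meir, we model a population of size $N$ as a continuum. Given $X$, the spikes form a Poisson process on $[0,T]\times\Theta$ with intensity $N\lambda(X;\theta)\,dt\,\nu(d\theta)$. The decoder sees the label of each spike. We minimize the error per dimension,
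$$\epsilon=\tfrac1m\,\mathbf E\,\|X-\mathbf E[X\mid\text{spikes}]\|^2 .$$
Logarithms are natural.

### 2.2 Isotropic coding

A population is *isotropic* if the orthogonal group acts measurably on $\Theta$, preserves $\nu$, and satisfies $\lambda(gx;g\theta)=\lambda(x;\theta)$. Any collection of tuning functions becomes such a population when each is included in all orientations. The functions may be elongated, periodic, discontinuous or multi-peaked, and there may be any number of cell types. The total rate $r=N\int\lambda(x;\theta)\,\nu(d\theta)$ is then independent of $x$.

### 2.3 Energy constraints

We require $\lambda\le h$ and prescribe the total rate $r<Nh$. Put
$$b=\log\frac{Nh}{r},\qquad f_\theta(x)=\frac{N\lambda(x;\theta)}{r},\qquad\text{so that}\quad f_\theta\le e^b,\quad\int f_\theta(x)\,\nu(d\theta)=1 .$$
Large $b$ means sparse activity. The spike count is independent of $X$ and Poisson with mean $S=rT$. We write $p_k=e^{-S}S^k/k!$. Given $X$, the labels $\theta_1,\theta_2,\dots$ are independent with density $f_\theta(X)$. Hence
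$$\epsilon=\sum_{k\ge0}p_k\epsilon_k,\qquad I(X;\theta_1)\le\mathbf E\log f_{\theta_1}(X)\le b,$$
where $\epsilon_k$ is the error given $k$ spikes.

In the *few-spike regime*, $S$ is fixed and $b$ is proportional to $m$, which corresponds to a fixed tuning width in each dimension. In the *many-spike regime*, $b$ is fixed and $S$ is proportional to $m$.

## 3 Closed-form computation of estimation error

### 3.1 Few spikes: single-field and multi-field tuning

Define
$$d_k(\gamma)=\frac1{1+k\gamma},\qquad Q(\gamma,S)=\sum_{k\ge0}p_k\,d_k(\gamma).$$
This is the function $q(1/\gamma,S)$ of Harel and Meir: the error of Gaussian tuning of width $\gamma^{-1/2}$ under a unit Gaussian prior. In the *single-field population*, each neuron fires at rate $h$ on a spherical cap of measure $e^{-b}$ and is silent elsewhere.

**Claim 1.** *Let $m\to\infty$ with $S$ fixed and $2b/m\to\log(1+\gamma)$, where $\gamma>0$.*

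*(a) The single-field population has $\epsilon\to Q(\gamma,S)$.*

*(b) Suppose that $0<\gamma_1<\gamma_2$ and*
$$\log(1+\gamma_1)+\tfrac12\log\frac{1+2\gamma_2}{1+2\gamma_1}<\log(1+\gamma).\tag{1}$$
*Then there are isotropic populations with $\limsup\epsilon\le p_0+p_1d_1(\gamma_1)+\sum_{k\ge2}p_kd_k(\gamma_2)$.*

In (b), each neuron has many small fields inside one large cap. One spike identifies the cap, and two spikes identify the small fields. This is a geometric form of the binning scheme of Puri et al. (2005). All proofs are in Appendix A.

### 3.2 Many spikes: arbitrary tuning

Write $X=\sqrt m\,G/\|G\|$ with $G$ standard Gaussian. Define the *information profile* by
$$\phi_m(1-j/m)=I(G;\theta_1\mid G_1,\dots,G_j),\qquad j=0,\dots,m,$$
with linear interpolation. Thus $\phi_m(u)$ is the information in one spike when a fraction $u$ of the stimulus is still unknown. Its value at $u=1$ is the usual information per spike (Skaggs et al., 1993). The profile is concave, nondecreasing and bounded by $b$ (section A.4). For fixed $b$, every sequence of profiles therefore has a subsequence that converges on $(0,1]$.

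A population with $f_\theta(x)=f_\theta(-x)$ cannot recover the sign of $X$. To break such symmetries, we allow an independent cue $Z_s=sX+B_s$, where $B$ is a Brownian motion, and then let $s\downarrow0$. Let $\mathcal E_m(t,s)$ be the error given $Z_s$ and a Poisson number of spikes with mean $tm$. Put
$$\Psi(u)=\tfrac12\,(u-1-\log u).$$

**Theorem 1.** *Fix $b$, and take isotropic populations whose profiles converge to $\phi$ on $(0,1]$ as $m\to\infty$. For $t>0$, let $u(t)$ be the smallest minimizer of $\Psi(u)+t\phi(u)$ on $(0,1]$. Then*
$$\lim_{s\downarrow0}\limsup_{m\to\infty}|\mathcal E_m(t,s)-u(t)|=0,\qquad\text{and so}\qquad\liminf_{m\to\infty}\mathcal E_m(t,0)\ge u(t).$$
*The precision gained per spike, $(1/u(t)-1)/t$, is nondecreasing in $t$, and*
$$\int_0^\infty\Psi(u(t))\,\frac{dt}{t^2}=\phi(1)-\phi(0+)\le b.\tag{2}$$

The minimization has the form familiar from generalized linear models (Barbier et al., 2019), but here a neuron may depend on all directions of the stimulus in any way. Equation (2) is akin to the area theorems of coding theory (Méasson et al., 2008). It shows that information per spike bounds a weighted area of the error curve. The shape of the tuning functions decides how that area is spread over time.

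## 4 Optimal encoding

### 4.1 Few spikes: a sharp threshold

Let $S_*(\gamma)$ be the unique positive root of
$$\sum_{k\ge2}\frac{S^{k-1}}{(k-1)!}\,\frac{\gamma(1+\gamma)}{(1+k\gamma)^2}=1.\tag{3}$$
The second fraction is at most $1/(4(k-1))$. At $S=2$ the sum is therefore less than $0.93$, so $S_*>2$. For narrow tuning, $S_*(\infty)\approx2.22$. For wide tuning, $S_*(\gamma)\sim\log(1/\gamma)$ as $\gamma\to0$.

**Theorem 2.** *(a) Let $m\ge2$ and $\gamma=e^{2b/(m-1)}-1$. If $S\le S_*(\gamma)$, then every isotropic population satisfies*
$$\epsilon\ge Q(\gamma,S).$$

*(b) Let $m\to\infty$ with $S$ fixed and $2b/m\to\log(1+\gamma)$, where $\gamma>0$. The single-field population is asymptotically optimal among isotropic populations if and only if $S\le S_*(\gamma)$.*

The lower bound rests on two inequalities that hold for every tuning shape. Put $L_k(y)=k^{-1}\log(1+ky)$.

**Claim 2.** *For an isotropic population with $m\ge2$, define $\gamma_k$ by $\epsilon_k=d_k(\gamma_k)$. Then $\gamma_1\le\gamma_2\le\cdots$, and*
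$$\sum_{n=1,2,4,8,\dots}\bigl[L_n(\gamma_n)-L_{2n}(\gamma_n)\bigr]\le\frac{2b}{m-1}.\tag{4}$$

The reason for (4) is redundancy. If $n$ spikes give a good estimate, then two separate groups of $n$ spikes give similar estimates, so the groups share information. This redundancy comes out of a budget of $b$ nats per spike.

### 4.2 Many spikes: all attainable error curves

Measure time by the information that the constraints allow per dimension,
$$\tau=\frac{rT}{m}\log\frac{Nh}{r}=bt.$$
Call a nonincreasing function $D:(0,\infty)\to(0,1]$ *attainable* if, for every $\delta\in(0,1)$, there are a value of $b$ and a sequence of isotropic populations with
$$\limsup_{m\to\infty}\mathcal E_m(\tau/b,0)\le D((1-\delta)\tau)+\delta\qquad\text{for all }\tau>0.$$
One population must serve at all times, and no cue is given.

**Theorem 3.** *Put $\gamma_D(\tau)=\sup_{\tau'\le\tau}\,(1/D(\tau')-1)/\tau'$. Then $D$ is attainable if and only if*
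$$\int_0^\infty\Psi\!\left(\frac1{1+\tau\gamma_D(\tau)}\right)\frac{d\tau}{\tau^2}\le1.\tag{5}$$
*If (5) holds, then for each $\delta$ every sufficiently large $b$ will do, with finitely many cell types whose tuning is binary or constant.*

The construction is explicit. A *module of scale* $v\in(0,1]$ consists of neurons that fire on a union of about $e^{b(1/v-1)}$ caps with orthogonal centers. For large $b$ its profile approaches $b\min(u/v,1)$. Mixtures of these ramps generate all the profiles that are needed.

### 4.3 Examples

The following are evaluations of (5). They use
$$\int_{\tau_0}^\infty\Psi\Bigl(\frac1{1+\gamma\tau}\Bigr)\frac{d\tau}{\tau^2}=\frac{\log(1+\gamma\tau_0)}{2\tau_0}.$$

*Fastest start.* The curve $1/(1+2\tau)$, produced by single-field neurons, uses the entire budget.

*Known decoding time.* The least attainable error at time $\tau_0$ is Shannon's bound $e^{-2\tau_0}$. An attainable curve that reaches it equals $1$ at every earlier time.

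*Power laws.* For $n>1$, the curve $1/(1+(\tau/\tau_0)^n)$ is attainable if and only if
$$\tau_0\ge\frac{(1-1/n)\,\pi}{2\sin(\pi/n)}.$$

*Unknown decoding time.* Suppose that every error level down to $e^{-L}$ must be reached within $C$ times the duration given by Shannon's bound. The least possible factor is
$$C=1+\int_0^L\frac{e^{-y}-1+y}{y^2}\,dy=\log L+0.577\ldots+O(1/L).$$
The price of not knowing the decoding time is thus doubly logarithmic in the required precision.

## 5 Discussion

Within isotropic populations, the formula of Harel and Meir has a meaning beyond the Gaussian family. In high dimension and up to the threshold (3), it is the least error that any tuning shape can achieve. The shape that attains it here is flat-topped rather than Gaussian.

With many spikes, no error curve is best at all times. Theorem 3 gives the exact exchange between early and late accuracy, and neurons with several fields at several scales realize it. Such neurons have been recorded in large environments (Eliav et al., 2021). Those stimuli are low-dimensional, so the comparison is only qualitative.

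The converse bounds use isotropy, and we do not claim them for other populations. Achievability is asymptotic in the dimension, and in Theorem 3 also in sparsity. We do not address finite populations or the computational cost of decoding. The exact optimum above $S_*$ in the few-spike regime remains open, as does the attainable region at fixed sparsity.

## A Proofs

### A.1 Proof of Claim 1

Say that a unit vector $e$ is *drawn with precision* $g$ if, given $X$, it is uniform on the cap $\langle e,X\rangle\ge a\sqrt m$, where $a^2\to g/(1+g)$. This cap has measure $(1+g)^{-m/2}e^{o(m)}$.

Take finitely many such vectors, conditionally independent, with precisions $g_i$ and limiting thresholds $a_i$. In probability, $\langle e_i,X\rangle/\sqrt m\to a_i$, and $\langle e_i,e_j\rangle\to a_ia_j$ for $i\ne j$. Their limiting Gram determinant is
$$\frac{1+\sum_i g_i}{\prod_i(1+g_i)}.\tag{6}$$
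The squared distance of $X/\sqrt m$ from their span tends to $1/(1+\sum_i g_i)$. A linear combination with fixed coefficients attains this limit.

*(a)* The cap centers of the spiking neurons are drawn with precision $\gamma$. By symmetry the posterior mean lies in their span. Hence $\epsilon_k\to d_k(\gamma)$ for each $k$.

*(b)* Put $g=\gamma_2-\gamma_1$, and choose $\kappa>0$ slightly below
$$\tfrac12\log(1+g)-\tfrac14\log\frac{1+2\gamma_2}{1+2\gamma_1},$$
which is positive. A neuron consists of independent uniform unit vectors $e_0,\dots,e_M$, where $M=\lceil e^{\kappa m}\rceil$. It fires at a constant rate when $e_0$ lies in the cap of precision $\gamma_1$ about $x$ and some $e_i$, $i\ge1$, lies in the cap of precision $g$.

The fraction of active neurons is $M[(1+\gamma_1)(1+g)]^{-m/2}e^{o(m)}$. By (1), this exceeds $e^{-b}$ for large $m$ if $\kappa$ is close enough to its bound. The constraints are then met.

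Since $M(1+g)^{-m/2}$ is exponentially small, the label of a spike has the following law, up to $o(1)$ in total variation. The vector $e_0$ is drawn with precision $\gamma_1$. One vector $e_i$, with a uniformly random index, is drawn with precision $g$. The others are independent and uniform. In particular, $\limsup\epsilon_1\le d_1(\gamma_1)$.

Given two spikes, look for indices $(i,i')$ such that the Gram matrix of $(e_0,e_0',e_i,e'_{i'})$ is within a small $\delta$ of its limit for the true indices. The true pair passes with probability tending to one. A uniform unit vector lies within squared distance $y<1$ of a subspace of fixed dimension with probability $y^{m/2}e^{o(m)}$. Apply this to the false vectors one at a time, using (6). Up to factors $e^{O(\delta)m}$, the expected numbers of passing pairs with two false indices and with one are at most
$$M^2\left[\frac{1+2\gamma_2}{(1+2\gamma_1)(1+g)^2}\right]^{m/2}\quad\text{and}\quad 2M\left[\frac{1+2\gamma_2}{(1+\gamma_1+\gamma_2)(1+g)}\right]^{m/2}.$$
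The first is exponentially small by the choice of $\kappa$. So is the second, because $(1+\gamma_1+\gamma_2)^2\ge(1+2\gamma_1)(1+2\gamma_2)$.

For each fixed $k\ge2$, pairing the first spike with each of the others therefore recovers all true indices with probability tending to one. The total precision is then $k\gamma_2$, so $\limsup\epsilon_k\le d_k(\gamma_2)$. ∎

### A.2 Proof of Claim 2

We first record a standard bound. If a probability measure on the unit sphere has a mean of length $c$, then its relative entropy with respect to the uniform measure is at least
$$-\tfrac{m-1}2\log(1-c^2).\tag{7}$$
Indeed, the minimum is attained by an exponential tilt $e^{\kappa\omega}$ of one coordinate $\omega$, and its derivative in $c$ is $\kappa$. The untilted density of $\omega$ is proportional to $(1-\omega^2)^{(m-3)/2}$. Integration by parts gives $(m-1)c=\kappa\,\mathbf E_\kappa(1-\omega^2)\le\kappa(1-c^2)$. Integrating the resulting bound on $\kappa$ proves (7).

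Applying (7) to the posterior and using Jensen's inequality gives, for any observation $Y$,
$$I(X;Y)\ge-\tfrac{m-1}2\log\bigl(\text{error given }Y\bigr).\tag{8}$$
In particular $\epsilon_k>0$, so $\gamma_k$ is finite.

Let $\hat X$ be the posterior mean from $k$ spikes, and put $\rho=\|\hat X\|^2/m$. Then $\mathbf E\rho=1-\epsilon_k=:c$. By isotropy, $\rho$ is independent of $X$, and $\mathbf E[\hat X\mid X,\rho]$ is a multiple of $X$ with a coefficient depending only on $\rho$. Since $\mathbf E[\langle\hat X,X\rangle\mid\rho]=m\rho$, we obtain
$$\mathbf E[\hat X\mid X,\rho]=\rho X.\tag{9}$$

*Monotonicity.* This argument is the one used for Pitman estimators by Kagan et al. (2014). Assume $c>0$, since otherwise $\gamma_k=0$. Given $n>k$ spikes, average $\hat X$ over all subsets of size $k$. The average has conditional mean $cX$ given $X$. Its conditional variance is at most $k/n$ times that of $\hat X$ (Hoeffding, 1948), hence at most $mv$ with $v=(k/n)\,c(1-c)$. Its best scalar multiple has error at most $v/(c^2+v)$. Thus $1/\epsilon_n-1\ge(n/k)(1/\epsilon_k-1)$, that is, $\gamma_n\ge\gamma_k$.

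*Redundancy.* Let $I_k=I(X;\theta_1,\dots,\theta_k)$, and take disjoint groups $A,B$ of $k$ spikes. Conditional independence gives $2I_k-I_{2k}=I(\theta_A;\theta_B)$.

The variable $\rho_B$ is independent of $(X,\theta_A)$. Given $\rho_B>0$, the direction of $\hat X_B$ is uniform. By (9), $\mathbf E[\hat X_B\mid\theta_A,\rho_B]=\rho_B\hat X_A$. Given $\theta_A$ as well, that direction therefore has a mean of length $\sqrt{\rho_A\rho_B}$. Data processing, (7) and Jensen's inequality yield
$$2I_k-I_{2k}\ge-\tfrac{m-1}2\,\mathbf E\log(1-\rho_A\rho_B)\ge-\tfrac{m-1}2\log(1-c^2).$$
Substituting $c=k\gamma_k/(1+k\gamma_k)$ and dividing by $2k$, we get
$$\frac{I_k}k-\frac{I_{2k}}{2k}\ge\frac{m-1}2\bigl[L_k(\gamma_k)-L_{2k}(\gamma_k)\bigr].$$
Summing over powers of two and using $I_1\le b$ proves (4). ∎

### A.3 Proof of Theorem 2

*(a)* Put
$$w_k(y)=kp_kd_k(y)^2=-p_kd_k'(y),\qquad\Lambda=\frac{\sum_{k\ge1}w_k(\gamma)}{d_1(\gamma)}.$$
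For $j\ge1$, let $\bar j$ be the least power of two with $\bar j\ge j$. We have $L_n'=d_n$. If every $\gamma_n$ is replaced by $\gamma$, the left side of (4) telescopes to $L_1(\gamma)=2b/(m-1)$. Hence, with $n$ running over powers of two,
$$\epsilon-Q(\gamma,S)\ge-\sum_{k\ge1}\int_\gamma^{\gamma_k}w_k\,dy+\Lambda\sum_n\int_\gamma^{\gamma_n}(d_n-d_{2n})\,dy.$$
Let $j=j(y)$ be the first index with $\gamma_j>y$. If there is none, put $j=\bar j=\infty$ and $d_\infty=0$. Since $\gamma_k$ is nondecreasing, the right side equals
$$\int_\gamma^\infty\Bigl[\Lambda d_{\bar j}(y)-\sum_{k\ge j}w_k(y)\Bigr]dy+\int_0^\gamma\Bigl[\sum_{k<j}w_k(y)-\Lambda\bigl(d_1(y)-d_{\bar j}(y)\bigr)\Bigr]dy.$$

We show that both brackets are nonnegative for each fixed $j$. The ratio $d_k^2/d_{\bar j}$ is nonincreasing in $y$ for $k\ge j$, because $\bar j\le2k$. For $1<j<\infty$ and every $k\ge1$, so is
$$\frac{d_k^2}{d_1-d_{\bar j}}=\frac{1+y}{(1+ky)^2}\cdot\frac{1+\bar jy}{(\bar j-1)y},$$
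and the same holds for $j=\infty$. It therefore suffices to check the brackets at $y=\gamma$, where they coincide. They vanish there for $j=1$ and $j=\infty$. For the other values of $j$, take $n=\bar j/2<j$ in the inequality
$$\sum_{k\le n}w_k\ge\Lambda\,(d_1-d_{2n})\qquad(n\ge1,\ y=\gamma),\tag{10}$$
which remains to be proved.

The normalized weights $w_k/\sum_lw_l$ have a monotone likelihood ratio in $S$, so they increase stochastically with $S$. We may therefore take $S=S_*$. Equation (3) then says that (10) is an equality for $n=1$.

Put $\omega_1=d_1-d_2$, and $\omega_k=d_{2k-2}-d_{2k}$ for $k\ge2$. Let $R_k=w_k/(\Lambda\omega_k)$. Then $R_1=1$, and since $S_*>2$,
$$R_2=\frac{S_*}2\,\frac{(1+\gamma)(1+4\gamma)}{(1+2\gamma)^2}>1.$$
For $k\ge2$, $R_k$ is proportional to
$$\frac{S_*^k}{(k-1)!}\cdot\frac{1+(2k-2)\gamma}{1+k\gamma}\cdot\frac{1+2k\gamma}{1+k\gamma}.$$
Each factor is log-concave in $k$. Hence $w_k-\Lambda\omega_k$ is first nonnegative and then negative. Its total sum is zero, so its partial sums are nonnegative. This is (10).

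*(b)* Suppose that $S\le S_*(\gamma)$. Error is nonincreasing in time, so we may apply (a) at any $S'<S$ for large $m$, and then let $S'\uparrow S$. By continuity, every sequence of isotropic populations has $\liminf\epsilon\ge Q(\gamma,S)$. Claim 1(a) attains this bound.

Suppose that $S>S_*(\gamma)$. By (3), $\sum_{k\ge2}w_k/w_1>d_2/(d_1-d_2)$ at $\gamma$. Choose $x$ strictly between these two numbers. Take $\gamma_1=\gamma-x\delta$ and $\gamma_2=\gamma+\delta$ in Claim 1(b). To first order in $\delta$, the left side of (1) changes by $\delta[d_2-x(d_1-d_2)]<0$. The error bound changes by $\delta[xw_1-\sum_{k\ge2}w_k]<0$. A small $\delta$ therefore gives a strict improvement on $Q(\gamma,S)$. ∎

### A.4 Proof of Theorem 1

By isotropy and the independence of the coordinates of $G$,
$$I(G_j;\theta_1\mid G_1,\dots,G_{j-1})=I(G_{j+1};\theta_1\mid G_1,\dots,G_{j-1})\le I(G_{j+1};\theta_1\mid G_1,\dots,G_j).$$
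Thus $\phi_m$ is concave, nondecreasing and at most $b$. Its limit $\phi$ extends continuously to $[0,1]$.

**Step 1: a new spike sees only the size of the posterior.** For a probability measure $\mu$ on $\mathbb S$ with mean $a$ and covariance $C$, put $U(\mu)=\operatorname{tr}C/m=1-\|a\|^2/m$. Write $\mu f_\theta=\int f_\theta\,d\mu$ and $\eta(y)=y\log y$. The information in one spike under the prior $\mu$ is
$$J(\mu)=\int\eta(f_\theta(x))\,\nu(d\theta)-\int\eta(\mu f_\theta)\,\nu(d\theta)\in[0,b].$$
The first term does not depend on $x$, and $J$ is invariant under rotations of $\mu$.

We show that if random measures $\mu_m$ satisfy $U(\mu_m)\to u\in(0,1]$ and $\|C\|_{\mathrm{HS}}/m\to0$ in probability, then
$$\mathbf EJ(\mu_m)\to\phi(u).\tag{11}$$

By isotropy, $\int f_\theta(x)f_\theta(x')\,\nu(d\theta)=K(\rho)$ depends only on the overlap $\rho=\langle x,x'\rangle/m$. Average over pairs with this overlap and expand in spherical harmonics. The Funk–Hecke formula gives $K=\sum_n\alpha_nP_n$, with $\alpha_n\ge0$ and $\sum_n\alpha_n=K(1)\le e^b$. Here the normalized Gegenbauer polynomials are given by Laplace's formula
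$$P_n(\rho)=\mathbf Ez^n,\qquad z=\rho+i\sqrt{1-\rho^2}\,\omega,$$
where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. We have
$$n|z|^{n-1}\le\frac2{1-|z|^2}=\frac2{(1-\rho^2)(1-\omega^2)},\qquad|\partial_\rho z|\le(1-\rho^2)^{-1/2},\qquad\mathbf E\frac1{1-\omega^2}=\frac{m-3}{m-4}.$$
So $|K'(\rho)|\le4e^b(1-\rho^2)^{-3/2}$ for all $m\ge5$.

Now take two sequences $\mu,\mu'$ satisfying the hypotheses with the same $u$, and rotate them so that their means point in the same direction. For independent samples,
$$\operatorname{Var}\langle x,x'\rangle=\operatorname{tr}(CC')+a'^{\mathsf T}Ca'+a^{\mathsf T}C'a=o(m^2).$$
The overlap therefore tends to $1-u<1$ under each of $\mu\otimes\mu$, $\mu\otimes\mu'$ and $\mu'\otimes\mu'$. It follows that
$$\int(\mu f_\theta-\mu'f_\theta)^2\,\nu(d\theta)=\iint K\,d(\mu-\mu')\,d(\mu-\mu')\to0.$$
Since $\eta$ is uniformly continuous on $[0,e^b]$, we get $J(\mu)-J(\mu')\to0$.

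Finally, let $\mu'$ be the law of $X$ given $G_1,\dots,G_j$, with $j=\lfloor(1-u)m\rfloor$. The overlap of two conditionally independent samples tends to $1-u$ in $L^2$, so $\mu'$ satisfies the hypotheses. Also $\mathbf EJ(\mu')=\phi_m(1-j/m)\to\phi(u)$. This proves (11).

**Step 2: concentration of the posterior.** Fix $t$. Let $\mathcal F_s$ be generated by the spikes and the cue up to time $s$. Let $\mu_s$ be the posterior, with mean $a_s$, covariance $C_s$ and $U_s=U(\mu_s)$. Define
$$\ell_s=\log\int\prod_jf_{\theta_j}(x)\,e^{\langle Z_s,x\rangle-sm/2}\,\sigma(dx).$$
The standard filtering equations, as used in stochastic localization (Eldan, 2013), give a Brownian motion $W$ with
$$da_s=C_s\,dW_s,\qquad d\ell_s=\langle a_s,dW_s\rangle+\tfrac m2(1-U_s)\,ds.$$
Hence $U_s$ is a supermartingale, and
$$\int_0^\infty\mathbf E\|C_s\|_{\mathrm{HS}}^2\,ds\le m.\tag{12}$$

By isotropy, the law of $\ell_s$ given $X$ does not depend on $X$. It is square integrable, because $\mathbf Ee^{-\ell_s}\le1$ and $f\le e^b$. Condition on $X$ and apply the Gaussian and Poisson Poincaré inequalities. The latter bounds the variance by the expected squared effect of adding one point, integrated against the intensity (Last and Penrose, 2017). Averaging over $X$ given $\mathcal F_s$, we obtain
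$$\operatorname{Var}\ell_s\le sm+tm\,\mathbf E\int\mu_sf_\theta\,\log^2(\mu_sf_\theta)\,\nu(d\theta)\le sm+tm(b^2+1).$$

For fixed $\delta>0$, put $\bar U=\delta^{-1}\int_s^{s+\delta}U_{s'}\,ds'$. The equation for $\ell$ now shows that $\operatorname{Var}\bar U=O(1/m)$. We also have $U_s\ge\mathbf E[\bar U\mid\mathcal F_s]$ and $\mathbf E\bar U\ge\mathcal E_m(t,s+\delta)$. Therefore
$$\mathbf E|U_s-\mathbf EU_s|=2\,\mathbf E(\mathbf EU_s-U_s)_+\le2\bigl[\mathcal E_m(t,s)-\mathcal E_m(t,s+\delta)\bigr]+O(m^{-1/2}).\tag{13}$$

**Step 3: the limiting equation.** This step follows the Hamilton–Jacobi approach to inference (Chen et al., 2022). Let $F_m(t,s)=m^{-1}I(X;\text{spikes},Z_s)$. Differentiating the Poisson weights and using the I-MMSE identity (Guo et al., 2005) gives
$$\partial_tF_m=\mathbf EJ(\mu_s),\qquad2\,\partial_sF_m=\mathcal E_m(t,s).$$
Thus $F_m$ is uniformly Lipschitz. It is concave in each variable, because the expected information in a new spike and the MMSE both decrease as observations are added. Moreover, $F_m(0,s)\to\frac12\log(1+s)$. The upper bound is the Gaussian capacity, and the lower bound follows from (8) and linear estimation.

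Let $F$ be a locally uniform subsequential limit. At almost every $(t,s)$, both partial derivatives of $F$ exist, and concavity makes those of $F_m$ converge to them. By (8), $\partial_sF>0$. Along a further subsequence, (12) and (13) verify the hypotheses of (11) almost everywhere. Consequently
$$\partial_tF=\phi(2\,\partial_sF)\quad\text{a.e.},\qquad F(0,s)=\tfrac12\log(1+s).\tag{14}$$
We show that $F$ equals
$$\Phi(t,s)=\min_{0<u\le1}\bigl[\Psi(u)+t\phi(u)+su/2\bigr],$$
which has the same initial values.

For the upper bound, take a supporting line of $\phi$ at $u$, with slope $g/2\ge0$. Then $\partial_tF-g\,\partial_sF\le\phi(u)-gu/2$ almost everywhere. Integrate from $(0,s+gt)$ to $(t,s)$, first for almost every $s$ and then for all $s$ by continuity. This gives
$$F(t,s)\le\Phi(0,s+gt)+t\bigl(\phi(u)-gu/2\bigr)\le\Psi(u)+t\phi(u)+su/2.$$

For the lower bound, let $\Phi^\kappa(t,s)$ be the average of $\Phi$ over $[t,t+\kappa]\times[s,s+\kappa]$. It is continuously differentiable and within $O(\kappa)$ of $\Phi$. Since $\Phi$ satisfies the equation in (14) almost everywhere, Jensen's inequality gives $\partial_t\Phi^\kappa\le\phi(2\,\partial_s\Phi^\kappa)$. The difference $F-\Phi^\kappa$ is bounded on $[0,t_0]\times(0,\infty)$, so
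$$F-\Phi^\kappa+\delta t+\delta'(s+1/s)$$
attains its minimum on this set for any $\delta,\delta'>0$.

Suppose that the minimum is at a point with $t>0$. There the concave function $F(t,\cdot)$ is touched from below by a differentiable function, so $\partial_sF$ exists. Writing $\partial_t^-$ for the left derivative, we have
$$\partial_sF\ge\partial_s\Phi^\kappa-\delta',\qquad\partial_t^-F\le\partial_t\Phi^\kappa-\delta.$$
Approach this point through points where (14) holds. By concavity in each variable and continuity of $F$, the $s$-derivatives converge to $\partial_sF$, and the $t$-derivatives have upper limit at most $\partial_t^-F$. Hence
$$\phi(2\,\partial_sF)\le\partial_t^-F\le\phi(2\,\partial_s\Phi^\kappa)-\delta.$$
For small $\delta'$ this is impossible, because $\phi$ is nondecreasing and uniformly continuous. The minimum is therefore at $t=0$, where the function is at least $-O(\kappa)$. Letting $\delta'$, $\delta$ and $\kappa$ tend to zero gives $F\ge\Phi$.

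Thus $F_m\to\Phi$. The right derivative of $2\Phi(t,\cdot)$ at zero is the smallest minimizer $u(t)$. Concavity in $s$ now gives the stated limits of $\mathcal E_m$.

**Step 4: the sum rule.** Since $\phi$ is nondecreasing and $\Psi$ is strictly decreasing on $(0,1]$, the function $u(t)$ is nonincreasing. If $u(t)<1$, the minimum is interior. The concave function $\phi$ must then be differentiable at $u(t)$, and $(1/u(t)-1)/t=2\phi'(u(t))$. This quantity is nondecreasing in $t$.

For almost every $t$ we have $\partial_t\Phi(t,0)=\phi(u(t))$, and so
$$-\frac d{dt}\frac{\Phi(t,0)}t=\frac{\Psi(u(t))}{t^2}.$$
Finally, $\Phi(t,0)/t=\min_u[\Psi(u)/t+\phi(u)]$ tends to $\phi(1)$ as $t\to0$ and to $\phi(0+)$ as $t\to\infty$. Integration gives (2). ∎

### A.5 Proof of Theorem 3

**Necessity.** Fix $\delta$, and pass to a subsequence along which the profiles converge. Theorem 1, with $\tau=bt$, gives a nondecreasing function $\gamma^\delta$ that satisfies (5) in place of $\gamma_D$. It also satisfies
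$$\frac1{1+\tau\gamma^\delta(\tau)}\le D((1-\delta)\tau)+\delta.$$
For $\tau'<\tau$, evaluating this at $\tau'/(1-\delta)$ gives $\liminf_{\delta\to0}\gamma^\delta(\tau)\ge(1/D(\tau')-1)/\tau'$. Hence $\liminf_{\delta\to0}\gamma^\delta\ge\gamma_D$ almost everywhere. Fatou's lemma gives (5).

**Sufficiency.** Assume (5) and $\gamma_D\not\equiv0$, the remaining case being trivial.

*Step 1: the target profile.* Round $\gamma_D$ down on a fine geometric grid. Set it to zero before the first grid point and hold it constant after the last. This gives a step function $\tilde\gamma\le\gamma_D$, with values $0=\gamma_0<\dots<\gamma_n$ and jumps at $\tau_1<\dots<\tau_n$. If the grid is fine and long enough, then $\tilde D(\tau)=1/(1+\tau\tilde\gamma(\tau))$ is at most $D((1-\delta)\tau)+\delta$ for all $\tau$. As $\delta$ is arbitrary, it suffices to attain $\tilde D$.

Put
$$c_j=\frac12\int_{\gamma_{j-1}}^{\gamma_j}\frac{dy}{1+\tau_jy},\qquad v_j=\frac{2c_j}{\gamma_j-\gamma_{j-1}}.$$
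Then $1>v_1>\dots>v_n>0$, and
$$\tilde\phi(u):=\sum_jc_j\min(u/v_j,1)=\min_{0\le j\le n}\Bigl[\frac{\gamma_ju}2+\sum_{l>j}c_l\Bigr].$$
For the $j$th branch, $\Psi+\tau\tilde\phi$ is minimized at $u=1/(1+\tau\gamma_j)$, with value $\frac12\log(1+\tau\gamma_j)+\tau\sum_{l>j}c_l$. This value is below that of branch $j-1$ exactly when $\tau>\tau_j$. Away from the jumps, the unique minimizer is therefore $\tilde D(\tau)$. The calculation that gave (2), together with (5), shows that $\sum_jc_j\le1$.

*Step 2: modules.* Fix $v\in(0,1]$ and put $M=\lceil e^{b(1/v-1)}\rceil$. A neuron is a uniformly random orthonormal frame $e_1,\dots,e_M$, with
$$f(x)=e^b\,\mathbf 1\{\max_i\langle x,e_i\rangle\ge a\}.$$
The threshold $a$ is chosen so that the field has measure $e^{-b}$.

As $m\to\infty$, the $M$ projections converge to $y=\sqrt{1-u}\,w+\sqrt u\,w'$. Here $w$ is the part determined by the known coordinates of $G$, and $w,w'$ are independent standard Gaussian vectors. The threshold converges as well. The profile thus tends to $b-\Delta(u)$, where
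$$\Delta(u)=\mathbf E[H\log H],\qquad H=e^b\,\mathbf P\bigl(\max_iy_i\ge a\mid w\bigr).$$
Put $p=\mathbf P(y_1\ge a)$. For large $b$ we have $e^{-b}\le Mp\le2e^{-b}$. Hence both $\log(1/p)$ and $a^2/2$ equal $b/v+o(b)$. We show that $\Delta(u)/b\to(1-u/v)_+$ as $b\to\infty$.

For the upper bound, note that $H\le e^b\sum_ig_i$, where $g_i=\mathbf P(y_i\ge a\mid w_i)$. Let $0<\zeta<1$. Nelson's (1973) hypercontractive inequality states that $\|\mathbf E[\psi(y_1)\mid w_1]\|_{1+\zeta}\le\|\psi(y_1)\|_{1+(1-u)\zeta}$. It gives $\mathbf Eg_1^{1+\zeta}\le p^{\,1+u\zeta/(1+\zeta)}$. Subadditivity and concavity of $x^\zeta$ give
$$\mathbf E\Bigl(\sum_ig_i\Bigr)^{1+\zeta}\le M\,\mathbf Eg_1^{1+\zeta}+(Mp)^{1+\zeta}.$$
By Jensen's inequality,
$$\Delta(u)\le\zeta^{-1}\log\mathbf EH^{1+\zeta}\le\zeta^{-1}\log\bigl(2e^{\zeta b}p^{\,u\zeta/(1+\zeta)}+4\bigr).$$
Divide by $b$, let $b\to\infty$, and then let $\zeta\to0$.

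For the lower bound, take $u<v$. The quantity $\Delta(u)$ is the relative entropy of the law of $w$ given $\max_iy_i\ge a$ with respect to its unconditional law. The event $\max_iw_i\ge\sqrt{1-u}\,a-\sqrt a$ has probability tending to one under the first law. Under the second, its probability is at most
$$Me^{-(1-u)a^2/2+o(b)}=e^{-b(1-u/v)+o(b)}.$$
Data processing gives the matching bound.

The profile of the module, divided by $b$, therefore tends to $\min(u/v,1)$. Monotonicity makes the convergence uniform.

Now give a fraction $c_j$ of the neurons to the module of scale $v_j$, and leave the rest untuned, with $f\equiv1$. The type of a spiking neuron is independent of $X$, so profiles mix linearly. The limiting profile, divided by $b$, tends uniformly to $\tilde\phi$. The minimizer $u(\tau/b)$ of Theorem 1 thus converges to $\tilde D(\tau)$ away from the jumps. These curves are monotone, and $\tilde D$ runs from $1$ to $0$. For large $b$, it follows that
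$$u(\tau/b)\le\tilde D((1-\delta)\tau)+\delta\qquad\text{for all }\tau.$$

*Step 3: supplying the cue with spikes.* Choose $c>0$ so that a standard Gaussian variable conditioned on $A=(-\infty,-c]\cup[0,\infty)$ has variance one. Such a $c$ exists, because this variance exceeds one for small $c$ and tends to $1-2/\pi$ as $c\to\infty$. The conditional mean $\alpha$ is positive.

Replace a fraction $\delta$ of the population by neurons with labels $\theta\sim\mathcal N(0,I_m)$ and tuning proportional to $\mathbf 1\{\langle\theta,x\rangle/\sqrt m\in A\}$. These have $f\le2\le e^b$. With probability tending to one, they fire at least $k=\lfloor\delta tm/2\rfloor$ spikes.

Sum the labels of the first $k$ of these spikes and divide by $\sqrt k$. Orthogonally to $X$, the result is exactly standard Gaussian. Its component along $X$ is independent of the rest. That component is within $o(1)$ of $\mathcal N(\alpha\sqrt k,1)$ in total variation, by the central limit theorem for variables with a density (Prokhorov, 1952).

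Up to $o(1)$ in total variation, these spikes therefore supply a cue $Z_s$ with $s=\alpha^2k/m$, which has a positive limit. The other spikes come from the population of Step 2, run for time $(1-\delta)t$. The loss is bounded, and the error is nonincreasing in $s$. Theorem 1 then gives
$$\limsup_{m\to\infty}\mathcal E_m(\tau/b,0)\le u\bigl((1-\delta)\tau/b\bigr)\le\tilde D\bigl((1-\delta)^2\tau\bigr)+\delta\qquad\text{for all }\tau>0.$$
Since $\delta$ is arbitrary, $D$ is attainable. ∎
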